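# Packing Steiner Trees: How Far May the Nets Overlap?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grötschel, Martin and Weismantel determined the dimension of the Steiner tree packing polyhedron, and proved a lifting theorem for its facets, for the complete graph $K_n$ with unit capacities and pairwise disjoint nets. We determine how far disjointness can be relaxed when the nets are large. Let $\lambda(n,k)$ be the largest integer such that a packing exists whenever every net has at least $k$ terminals and every node lies in at most $\lambda(n,k)$ nets. We prove that
$$\lambda(n,k)=\frac n2\Big(1-(1+o(1))\frac{\ln k}{k}\Big),$$
provided that $k/n\to0$ and $k$ grows faster than every power of $\ln n$. The existence half needs only that $k$ and $n/k$ exceed an absolute constant. Under its hypotheses the polyhedron is full-dimensional, and the non-capacity facets of sublists with at most $\sqrt{kn}$ terminals lift to it. The matching examples have no packing, although one point satisfies all capacity inequalities and all inequalities valid for sublists of at most $n/(5k)$ nets.

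## 1 Introduction

An instance of the Steiner tree packing problem consists of a graph with edge capacities and a list of node sets, called nets. Each net is to be connected by its own tree, and together the trees must respect the capacities. The polyhedral study of this problem was begun by Grötschel, Martin and Weismantel [GMW96]. Since even the dimension of the polyhedron is hard to compute, they work mainly with the complete graph, unit capacities and pairwise disjoint nets. There they prove that the polyhedron is full-dimensional, decide which trivial and capacity inequalities define facets, and lift the nontrivial facets of a single net (Lemma 3.7 and Theorems 3.8 and 5.3 of their paper).

We keep the complete graph $K_n$ and the unit capacities, and ask how much overlap these results tolerate. The *load* of a net list is the largest number of nets that share a node. Disjoint lists have load one. A list of load above $n/2$ can be infeasible for lack of edges, while every list of load at most $n/2$ can be packed fractionally.

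For two-terminal nets, the existence question is the terminal-pairability problem of Csaba, Faudree, Gyárfás, Lehel and Schelp [CFGLS92]. Győri, Mezei and Mészáros [GMM16] showed that load $2\lfloor n/6\rfloor-4$ is always feasible. Girão and Mészáros [GM17] found infeasible lists of load $13n/27+O(1)$. Replacing a net by a chain of two-terminal nets at most doubles the load, so load $n/6-O(1)$ is feasible for arbitrary nets. We know of no better earlier guarantee for arbitrary overlapping nets, even large ones. The connectivity theorems for Steiner trees and forests [DMP16, L05] concern repeated copies of one net or of disjoint nets.

We show that for large nets the limit lies slightly below $n/2$, and we determine the difference asymptotically. Suppose that all nets have at least $k$ terminals, and that $k$ and $n/k$ exceed an absolute constant. Then every list of load at most
$$\frac n2\Big(1-\frac{\ln k+8\ln\ln k}{k}\Big)$$
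has a packing (Theorem 4.4). The three results of [GMW96] named above extend to these lists, the lifting theorem for sublists with at most $\sqrt{kn}$ terminals (Theorem 5.1). If moreover $k\ge(\ln n)^{10}$, there is a list of load at most
$$\frac n2\Big(1-\frac{(1-10\sqrt{k/n})\ln k-5\ln\ln n}{k}\Big)$$
whose polyhedron is empty (Theorem 6.2). The inequality classes of [GMW96] cannot detect this. Neither can any further joint inequalities that come from sublists of at most $n/(5k)$ nets.

The term $\ln k$ has a simple explanation. At a load near $n/2$, almost every edge must attach a terminal to its tree. If each net receives $\rho$ random Steiner nodes, a fraction of about $e^{-\rho}$ of the edges joins no terminal to a Steiner node of its net. The Steiner nodes themselves consume a fraction $\rho/k$. The total loss is least near $\rho=\ln k$. We prove that random Steiner nodes suffice for every list, and that for certain lists no choice is substantially better.

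Section 2 fixes notation. Section 3 treats the linear relaxation and gives two elementary obstructions. We construct packings in Section 4, draw the polyhedral consequences in Section 5, and give the matching examples in Section 6.

## 2 Definitions and Notation

Throughout, $K_n=(V,E)$ is the complete graph on $n$ nodes and all capacities are one. A *net list* $\mathcal N=(T_1,\dots,T_N)$ consists of subsets of $V$ of size at least two, with repetitions allowed. As in [GMW96], a *Steiner tree* for $T_j$ is any edge set that connects the terminals of $T_j$. It is *edge-minimal* if it is a tree all of whose leaves are terminals. Its nodes outside $T_j$ are its *Steiner nodes*.

A *packing* is a tuple $(S_1,\dots,S_N)$ of pairwise disjoint Steiner trees, one for each net. It *avoids* $F\subseteq E$ if no $S_j$ meets $F$. The polyhedron $\mathrm{STP}(\mathcal N)\subseteq\mathbb R^{\mathcal N\times E}$ is the convex hull of the incidence vectors of packings. Its *capacity inequalities* are $\sum_jx^j_e\le1$ for $e\in E$. A cut is *critical* if its size exceeds the number of nets it separates by at most one.

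**Definition 2.1** *The* **load** *of $\mathcal N$ is $\max_{v\in V}|\{j: v\in T_j\}|$. We denote by $\lambda(n,k)$ the largest integer $\lambda$ such that every net list in $K_n$ of load at most $\lambda$, with at least $k$ terminals in each net, has a packing.*

The letter $K$ denotes a sufficiently large absolute constant. In Sections 4 to 6 we assume
$$K\le k\le n/K,\qquad\text{and we set } h:=n/k. \tag{2.2}$$
Estimates that hold once $k$ and $h$ are large are used without comment. Note that
$$h\ln k\ \ge\ \ln h\,\ln k\ \ge\ \tfrac12\ln K\,\ln n. \tag{2.3}$$

We use the Chernoff bounds (see [MU05]). If $X$ is a sum of independent 0/1 variables with mean $\mu$, then
$$
\begin{aligned}
\Pr(X\le a)&\le e^{-\mu}(e\mu/a)^a &&(0<a\le\mu),\\
\Pr(|X-\mu|\ge a)&\le 2e^{-a^2/(3\mu)} &&(0<a\le\mu),\\
\Pr(X\ge a)&\le2^{-a} &&(a\ge6\mu).
\end{aligned}\tag{2.4}
$$
We also use Finner's inequality [F92]. Let $f_1,\dots,f_n$ be nonnegative functions of independent random variables, and suppose that each variable is an argument of at most $\kappa$ of them. Then
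$$\mathbb E\prod_i f_i\le\prod_i\big(\mathbb E f_i^{\kappa}\big)^{1/\kappa}. \tag{2.5}$$

## 3 Overlapping Nets: Some Basic Results

We first show that capacity inequalities, critical cuts and inequalities on few nets give no obstruction below load $n/2-2$.

**Lemma 3.1** *Let $\mathcal N$ have load at most $n/2$ and at most $s$ terminals in each net. Define $\bar x^j_{uw}:=|\{u,w\}\cap T_j|/n$.*

*(i) The point $\bar x$ satisfies all capacity inequalities. If the load is at most $n/2-2$, no cut is critical.*

*(ii) If $\mathcal N'$ is a sublist of $r$ nets and $(r-1)(s+1)\le n/2$, then the restriction of $\bar x$ to $\mathcal N'$ lies in $\mathrm{STP}(\mathcal N')$.*

**Proof.** (i) The first claim is immediate. For $1\le|W|\le n/2$, the cut induced by $W$ has at least $|W|n/2$ edges. At load at most $n/2-2$ it separates at most $|W|(n/2-2)$ nets.

(ii) Let $\mathcal N'=(T_1,\dots,T_r)$ and $S_j(z):=\{zu:u\in T_j\setminus\{z\}\}$. The vector $\bar x^j$ is the average of the incidence vectors of the stars $S_j(z)$, $z\in V$. Two stars $S_i(z')$ and $S_j(z)$ can share an edge only if $z=z'$, or if $z\in T_i$ and $z'\in T_j$.

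We choose bijections $\pi_1,\dots,\pi_r:\{1,\dots,n\}\to V$ in turn. When choosing $\pi_j$, forbid the pair $(t,z)$ if $S_j(z)$ meets $S_i(\pi_i(t))$ for some $i<j$. Each $t$ and each $z$ lies in at most $(j-1)(s+1)\le n/2$ forbidden pairs. By Hall's theorem, the allowed pairs contain a bijection $\pi_j$. The tuples $(S_1(\pi_1(t)),\dots,S_r(\pi_r(t)))$ are then packings, and their average is the required point. $\square$

**Example 3.2** Each copy of the net $V$ needs $n-1$ edges. Hence $\lambda(n,k)\le n/2$ for all $k\le n$.

The next example adapts the counting argument of [GM17] from triangles to projective planes.

**Example 3.3** Suppose there is a projective plane with $k$ points on each line. It has $m=k^2-k+1$ points and as many lines. Let $m$ divide $n$, partition $V$ into copies of the plane, and take every line $\mu$ times as a net. There are $n\mu$ nets, and the load is $k\mu$.

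Consider a packing of edge-minimal trees. At most $n(m-1)/2$ trees use an edge inside a copy. Every other tree is a star with $k$ edges and centre outside its copy, or has at least $k+1$ edges. Since any two lines meet, a node is the centre of at most one such star for each copy. Thus
$$\binom n2\ge(k+1)\Big(n\mu-\frac{n(m-1)}2\Big)-\frac{n^2}m .$$
For fixed $k$ and these $n$ it follows that
$$\lambda(n,k)\le\frac n2\cdot\frac{k(m+2)}{(k+1)m}+O(1).$$
For $k=6$ the right-hand side is $99n/217+O(1)$. This is already below the two-terminal bound $13n/27$ of [GM17]. For large $k$, the example loses only about $n/(2k)$ against $n/2$.

## 4 Packing Overlapping Nets

In this section $\mathcal N$ is a net list with at least $k$ terminals in each net and with load at most
$$\frac n2\Big(1-\frac{\ln k+8\ln\ln k}{k}\Big). \tag{$*$}$$
For use in Section 5 we also fix a set $F\subseteq E$ to be avoided. It has at most $nh/2$ edges and maximum degree at most $2\sqrt{kn}$.

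We give each net random Steiner nodes, link them, and then attach all terminals at once by a bipartite matching. Random intermediate nodes go back to Valiant and Brebner [VB81]. Filling a table almost completely by logarithmically many random choices and Hall's theorem is the idea of $d$-ary cuckoo hashing [FPSS05]. Here an edge may be claimed from either end, and the sharp constant depends on using this freedom.

Let $\rho$ be the least even integer with $\rho\ge\ln k+7\ln\ln k$, and put
$$\Delta:=\Big\lfloor\frac n2\Big(1-\frac{\rho+4}k\Big)\Big\rfloor,\qquad g:=\frac{n-1}2-\Delta,\qquad b:=\frac{nh}2 .$$
The load of $\mathcal N$ is at most $\Delta$, and
$$b(\rho+3)\le ng,\qquad g+1\le h\rho\le n/16. \tag{$**$}$$

Partition each net into *real blocks* with between $k$ and $2k$ nodes. There are at most $n\Delta/k\le b$ real blocks in all. Add one-element *dummy blocks* until every node $u$ lies in exactly $\Delta$ blocks. Let $\mathcal B_u$ be the family of these blocks. Blocks with the same node set are regarded as distinct.

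Split $V$ into halves $V_0,V_1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Every block makes $\rho$ *draws*, uniform in $V_0,V_1,V_0,\dots,V_1$ in this order. All draws are independent. For a family $\mathcal S$ of blocks, $Z(\mathcal S)$ is the set of nodes they draw. Let $\nu(u,w)$ be the number of draws of blocks in $\mathcal B_u$ that equal $w$. We call $w$ *weak for* $u$ if $\nu(u,w)\le3$, and *strong for* $u$ otherwise.

For each net, concatenate the sequences drawn by its blocks. Each pair of consecutive entries is a *request* of that net. There are at most $b\rho$ requests, and each joins $V_0$ to $V_1$. Fix an order of all requests. A request is *blocked* if its pair of nodes lies in $F$ or equals that of an earlier request.

**Lemma 4.1** *With probability at least $1/2$, all of the following hold.*

*(i) For every $u$ and every $\mathcal S\subseteq\mathcal B_u$ with $|\mathcal S|\le n/100$, at least $4|\mathcal S|$ nodes $z\in Z(\mathcal S)\setminus\{u\}$ lie in the same half as $u$ and satisfy $uz\notin F$.*

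*(ii) For every $u$ and every $\mathcal S\subseteq\mathcal B_u$ with $|\mathcal S|>n/100$, the set $V\setminus Z(\mathcal S)$ has at most $n/16$ nodes, and at most $\Delta-|\mathcal S|$ of them are strong for $u$.*

*(iii) Every node is weak for at most $n/16$ nodes. There are at most $b$ edges whose ends are weak for each other.*

*(iv) The real blocks draw every node at most $n/100$ times, and at most $b/2$ requests are blocked.*

**Proof.** For $Y\subseteq V$, a single draw lies in $Y$ with probability at most $3|Y|/n$. All draws of a given block miss $Y$ with probability
$$\prod_{i=0,1}\Big(1-\frac{|Y\cap V_i|}{|V_i|}\Big)^{\rho/2}\le e^{-\rho|Y|/(2n)}.$$

(i) Put $d:=3n/\sqrt h$. The node $u$ and its $F$-neighbours number at most $d$. Suppose that (i) fails for $u$ and a family of size $s\ge1$. Then the $\rho s/2$ draws of this family in the half of $u$ all lie among those at most $d$ nodes and some $4s$ others. For given $u$ and $s$, the probability of failure is therefore at most
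$$\binom\Delta s\binom n{4s}\Big(\frac{3(4s+d)}n\Big)^{\rho s/2}\le\bigg[\Big(\frac{en}s\Big)^5\Big(\frac{3(4s+d)}n\Big)^{\rho/2}\bigg]^s .$$
If $s\le d$, then $3(4s+d)/n\le45/\sqrt h\le h^{-1/4}$. By (2.3), the bracket is at most $(en)^5h^{-\rho/8}\le n^{-3}$. If $d<s\le n/100$, the bracket is at most $(15e)^5(0.15)^{\rho/2-5}\le1/2$, and $2^{-s}\le2^{-\sqrt n}\le n^{-3}$. Summing over $u$ and $s$ gives at most $1/n$.

(ii) The first assertion fails with probability at most $n4^n\exp(-\frac n{100}\cdot\frac\rho{32})\le1/n$.

Suppose that the second fails, and put $y:=\Delta-|\mathcal S|+1\le n/2$. Then there is a set $Y$ of $y$ nodes that is missed by all blocks of $\mathcal S$ and receives at least $4y$ draws from the other $y-1$ blocks of $\mathcal B_u$. These two events are independent. For given $u$ and $y$ there are at most $\binom\Delta{y-1}\binom ny\le(en/y)^{2y}$ choices of $\mathcal S$ and $Y$. So the probability is at most
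$$\Big(\frac{en}y\Big)^{2y}e^{-\rho y/200}\binom{\rho y}{4y}\Big(\frac{3y}n\Big)^{4y}\le\Big[81e^2\rho^4e^{-\rho/200}\,\frac{y^2}{n^2}\Big]^y\le\Big(\frac yn\Big)^{2y}\le\frac{y^24^{1-y}}{n^2}.$$
The sum over $u$ and $y$ is at most $3/n$.

(iii) For $w\in V_i$, the variable $\nu(u,w)$ is a sum of independent 0/1 variables with mean $\Delta\rho/(2|V_i|)$. By $(**)$, this mean lies between $\rho/2-\rho^2/k\ge(\rho-1)/2$ and $\rho/2$. Hence (2.4) gives
$$\Pr(w\text{ is weak for }u)\le e^{-(\rho-1)/2}\rho^3\le k^{-1/2}.$$
Fix $w$, and let $I_u$ be the indicator of this event. Each draw is an argument of at most $2k$ of the $I_u$. Apply (2.5) with $\kappa=2k$ and $f_u=k^{I_u/(4k)}$. Since $\mathbb Ef_u^{2k}\le2$, Markov's inequality and (2.3) yield
$$\Pr\Big(\sum_uI_u\ge n/16\Big)\le2^{h/2}k^{-h/64}\le k^{-h/128}\le n^{-2}.$$
So the first assertion fails with probability at most $1/n$.

For $u\ne w$, a draw contributes at most one to $\nu(u,w)+\nu(w,u)$. This is again a sum of independent 0/1 variables, now with mean in $[\rho-1,\rho]$. It is at most $6$ with probability at most $e^{1-\rho}\rho^6\le1/(10k)$. The expected number of edges with mutually weak ends is thus at most $b/10$. So the second assertion fails with probability at most $1/10$.

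(iv) The real blocks draw a given node at most $3b\rho/n\le n/600$ times in expectation. By (2.4), the first assertion fails with probability at most $n2^{-n/100}\le1/n$.

A request equals a given edge with probability at most $5/n^2$. The same bound holds for the coincidence of two requests without a common draw. At most $b\rho$ pairs of requests share a draw, and each such pair coincides with probability at most $3/n$. Since $|F|\le b$ and $b/n^2=1/(2k)$, the expected number of blocked requests is at most
$$\frac{5b^2\rho}{n^2}+\frac{5b^2\rho^2}{2n^2}+\frac{3b\rho}n\le\frac b{20}.$$
So the second assertion fails with probability at most $1/10$.

The failure probabilities add up to at most $1/5+7/n<1/2$. $\square$

Fix draws with these four properties. We link the drawn nodes using only edges between the two halves. This keeps all edges counted in Lemma 4.1 (i) available.

**Lemma 4.2** *There are pairwise edge-disjoint paths, one joining the two nodes of each request, that avoid $F$ and use only edges between $V_0$ and $V_1$. The union $Q$ of $F$ and these paths can be required to have at most $b(\rho+2)$ edges and maximum degree at most $n/16$.*

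**Proof.** Serve each unblocked request by its own edge. Then serve the blocked requests one at a time by paths of length three. A node is *exhausted* once it has been an inner node of at least $n/100$ such paths, and it is not used as an inner node again.

By Lemma 4.1 (iv), a node is an end of at most $n/50$ requests. Hence its degree in the current union, including $F$, never exceeds
$$2\sqrt{kn}+\frac n{50}+2\Big(\frac n{100}+1\Big)\le\frac n{16}.$$
Inner nodes are used at most $b$ times in all, so at most $100b/n=50h\le n/10$ nodes are exhausted.

Let $xy$ be the next blocked request, with $x\in V_0$. Choose a non-exhausted $x'\in V_1\setminus\{y\}$ such that $xx'$ is outside the current union. Then choose a non-exhausted $y'\in V_0\setminus\{x\}$ such that $x'y'$ and $y'y$ are outside it. Each choice excludes at most $n/8+n/10+1$ nodes and is therefore possible. Use the path $x,x',y',y$.

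In the end $|Q|\le b+b\rho+2\cdot b/2$. $\square$

A *token* is a pair $(u,B)$ with $B\in\mathcal B_u$. The edges *admissible* for it are the edges $uz\notin Q$ such that $B$ has drawn $z$.

**Lemma 4.3** *The tokens can be assigned pairwise distinct admissible edges.*

**Proof.** We verify Hall's condition. A set of tokens is given by families $\mathcal S_u\subseteq\mathcal B_u$, $u\in V$. Let $\Gamma$ be the set of edges admissible for at least one of these tokens, and put
$$W:=\{u:|\mathcal S_u|>n/100\},\qquad\omega:=|W|,\qquad R:=\sum_{u\in W}(\Delta-|\mathcal S_u|).$$
Call an edge *missing* if it has an end in $W$ and is not in $\Gamma$. If $uw$ is missing and $u\in W$, then $uw\in Q$ or $w\notin Z(\mathcal S_u)$. We claim that the number $M$ of missing edges satisfies
$$M\le\omega g+R+\tfrac14\omega(n-\omega).$$

(1) $\omega\le n/2$. By Lemmas 4.1 (ii) and 4.2, each node of $W$ meets at most $n/8$ missing edges. Thus $M\le\omega n/8\le\omega(n-\omega)/4$.

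(2) $\omega>n/2$. Consider the missing edges outside $Q$. By Lemma 4.1 (ii), at most $R$ of them have an end $u\in W$ for which the other end is strong. Every remaining one either lies inside $W$ and has mutually weak ends, or has an end outside $W$ that is weak for the other end. Lemma 4.1 (iii) and $(**)$ give
$$M\le|Q|+R+b+\frac{(n-\omega)n}{16}\le ng+R+\frac{(n-\omega)n}{16}\le\omega g+R+\frac{(n-\omega)n}8 .$$
Since $n/8\le\omega/4$, the claim follows.

Now let every edge of $\Gamma$ distribute one unit. An edge inside $W$ gives its unit to $W$. An edge with exactly one end in $W$ gives $3/4$ to $W$ and $1/4$ to its other end. Every other edge gives $1/2$ to each end.

By Lemmas 4.1 (i) and 4.2, a node $u\notin W$ meets at least $4|\mathcal S_u|$ edges of $\Gamma$. So it receives at least $|\mathcal S_u|$. The set $W$ receives at least
$$\binom\omega2+\tfrac34\omega(n-\omega)-M=\omega\frac{n-1}2+\tfrac14\omega(n-\omega)-M\ge\omega\Delta-R=\sum_{u\in W}|\mathcal S_u| .$$
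Hence $|\Gamma|\ge\sum_{u\in V}|\mathcal S_u|$. $\square$

**Theorem 4.4** *Let $K\le k\le n/K$. Let $\mathcal N$ be a net list in $K_n$ with at least $k$ terminals in each net and with load at most*
$$\frac n2\Big(1-\frac{\ln k+8\ln\ln k}{k}\Big).$$
*Let $F\subseteq E$ have at most $n^2/(2k)$ edges and maximum degree at most $2\sqrt{kn}$. Then $\mathcal N$ has a packing that avoids $F$.*

**Proof.** Let $S_j$ consist of the paths that serve the requests of $T_j$ and the edges assigned to the tokens of its blocks. The paths connect all nodes drawn by these blocks, and each terminal is joined to one of those nodes. So $S_j$ is a Steiner tree for $T_j$. By Lemmas 4.2 and 4.3, the sets $S_j$ are pairwise disjoint and avoid $F$. $\square$

**Remark 4.5** *The proof is a randomized polynomial-time algorithm with success probability at least $1/2$. After the draws it needs only a greedy step and one bipartite matching.*

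## 5 Lifting Facets to Overlapping Net Lists

Theorem 4.4 replaces the explicit packings that [GMW96] obtain from disjointness, in particular their extension Lemma 5.2. With it, their method of comparing coefficients applies to overlapping lists and also to joint facets.

**Theorem 5.1** *Let $n$, $k$ and $\mathcal N$ be as in Theorem 4.4.*

*(i) $\mathrm{STP}(\mathcal N)$ is full-dimensional.*

*(ii) Every inequality $x^j_e\ge0$ and every capacity inequality defines a facet.*

*(iii) Let $\mathcal N'$ be a sublist with $\sum_{T\in\mathcal N'}|T|\le\sqrt{kn}$. Let $a^Tx\ge\alpha$ define a facet of $\mathrm{STP}(\mathcal N')$ other than a capacity facet. Then this inequality, with zero coefficients for the remaining nets, defines a facet of $\mathrm{STP}(\mathcal N)$.*

**Proof.** For any two edges $e,f$, Theorem 4.4 gives a packing that avoids both. Each of these edges can be added to any one of its trees. Thus every unit vector is a difference of two packings, which proves (i).

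In the same way, every unit vector except that of $(j,e)$ is a difference of two points of the face $x^j_e=0$. For the capacity face of $e$, first add $e$ to some tree. The differences within this face include the unit vectors of all $(i,f)$ with $f\ne e$, and the differences of the unit vectors of $(i,e)$ and $(j,e)$. This proves (ii).

For (iii), call a packing *tight* if it satisfies $a^Tx=\alpha$. By (i), $\mathrm{STP}(\mathcal N')$ is full-dimensional. Since the facet is not a capacity facet, each edge $e$ is avoided by some tight packing of $\mathcal N'$. Adding $e$ to any of its trees shows that $a\ge0$. Consequently, when a tight packing is reduced to edge-minimal trees, it stays tight and loses only entries whose coefficient in $a$ is zero.

The sublist has at most $\sqrt h$ nets. An edge-minimal tree for $T$ has fewer than $n$ edges and maximum degree at most $|T|$. So the edges of an edge-minimal packing of $\mathcal N'$, together with one further edge, are an allowed set $F$ in Theorem 4.4. Hence every such packing extends to $\mathcal N$, and an edge that it avoids can be kept unused.

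Let $\bar a^Tx=\bar\alpha$ be an equation satisfied by all tight packings of $\mathcal N$. Each edge $e$ is avoided by one of these packings. Adding $e$ to its $j$-th tree shows that $\bar a^j_e=0$ whenever $a^j_e=0$. In particular, $\bar a$ vanishes outside $\mathcal N'$.

Now take any tight packing of $\mathcal N'$, reduce it to edge-minimal trees, and extend it to $\mathcal N$. Neither step changes $\bar a^Tx$. Thus the equation holds on the whole facet of $\mathrm{STP}(\mathcal N')$, and it is a multiple of $a^Tx=\alpha$. $\square$

## 6 Net Lists without a Packing

We now show that the term $\ln k$ in Theorems 4.4 and 5.1 is necessary, including its constant, when $k=o(n)$ is larger than every power of $\ln n$. We split $V$ into groups and take random nets inside each group. An edge between two groups can attach a terminal only if its other end is a Steiner node of that terminal's net.

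The difficulty is that the Steiner nodes may be chosen after the nets are known. We therefore need a tail bound that survives a union bound over all choices. The usual bounds, with an exponent quadratic in the deviation, would lose the constant. We use instead a form of the bicriterion inequality of Alon et al. [AGP+25], whose exponent is linear, and include its short proof. A subscript $p$ indicates that all coordinates are independent and equal one with probability $p$.

**Lemma 6.1** *Let $f:\{0,1\}^I\to\mathbb R$ be such that raising one coordinate from $0$ to $1$ increases $f$ by an amount in $[0,1]$. Let $0<\varepsilon\le1$ and $p':=(1+\varepsilon)p\le1$. Then, for all $t\ge0$,*
$$\Pr\nolimits_p\big(f\ge\mathbb E_{p'}f+t\big)\le e^{-\varepsilon t}.$$

**Proof.** By Markov's inequality it suffices to show $\mathbb E_pe^{\varepsilon f}\le e^{\varepsilon\mathbb E_{p'}f}$. We use induction on $|I|$, the case $I=\emptyset$ being trivial. Write $f=f_0+c\,\xi$, where $\xi$ is one coordinate, and $f_0$ and $c\in[0,1]$ depend only on the others. Since $e^{\varepsilon c}-1\le\varepsilon c(1+\varepsilon)$, the average of $e^{\varepsilon f}$ over $\xi$ is
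$$e^{\varepsilon f_0}\big(1+p(e^{\varepsilon c}-1)\big)\le e^{\varepsilon(f_0+p'c)}.$$
The function $f_0+p'c$ is a convex combination of the two restrictions of $f$, so the induction hypothesis applies to it. $\square$

**Theorem 6.2** *Let $K\le k\le n/K$ and $k\ge(\ln n)^{10}$. Put*
$$\sigma:=\big(1-10\sqrt{k/n}\big)\ln k-5\ln\ln n,\qquad\Delta:=\Big\lfloor\frac n2\Big(1-\frac\sigma k\Big)\Big\rfloor .$$
*There is a net list $\mathcal N$ in $K_n$ of load $\Delta$, with between $k$ and $2k$ terminals in each net, such that the following hold.*

*(i) $\mathrm{STP}(\mathcal N)=\emptyset$.*

*(ii) No cut is critical. One point satisfies all capacity inequalities and, for every sublist $\mathcal N'$ of at most $n/(5k)$ nets, all inequalities valid for $\mathrm{STP}(\mathcal N')$.*

**Proof.** We have $4\ln\ln n\le\sigma\le\ln k$, so $n/3\le\Delta\le n/2-2$. By Lemma 3.1, statement (ii) holds for every list with the stated load and net sizes. It remains to find such a list without a packing.

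(1) *The random list.* Put
$$q:=\big\lfloor\min\{\ln k,\sqrt h\}\big\rfloor,\qquad\varepsilon:=\frac1q,\qquad m:=\Big\lfloor\frac nq\Big\rfloor,\qquad L:=\Big\lfloor\frac{\Delta m}{(1+\varepsilon)k}\Big\rfloor,\qquad p:=\frac\Delta L .$$
Then $m\ge qk$, $L\ge n/3$ and $\varepsilon\ge1/\ln k$. It follows that
$$(1+\varepsilon)k\le pm\le p(m+1)\le(1+2\varepsilon)k,\qquad p':=(1+\varepsilon)p\le3\varepsilon. \tag{6.3}$$
Since $9\varepsilon\ln k\le10+10\sqrt{k/n}\,\ln k$, we also have
$$\sigma+2\le(1-9\varepsilon)\ln k-4\ln\ln n. \tag{6.4}$$

Partition $V$ into $q$ groups of size $m$ or $m+1$, and give each group $L$ net indices. The number of nets is $N=qL\le nh/2$. Let $G_j$ be the group of index $j$. For each $u\in G_j$ take an independent bit $\xi_{uj}$ with mean $p$, and set $T_j:=\{u\in G_j:\xi_{uj}=1\}$.

Call the outcome *regular* if every node lies in exactly $\Delta$ nets and every net has between $k$ and $2k$ terminals. The number of nets at a node is binomial with integer mean $\Delta$, which is its most likely value. So the first condition holds with probability at least $(L+1)^{-n}\ge n^{-2n}$.

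Conditioned on it, the nodes choose independent uniform $\Delta$-subsets of the $L$ indices of their groups. Hence $|T_j|$ is still binomial with parameters $|G_j|$ and $p$. By (2.4) and (6.3), it lies outside $[k,2k]$ with probability at most $2e^{-\varepsilon^2k/6}\le2e^{-(\ln n)^8/6}$. Therefore
$$\Pr(\text{the outcome is regular})\ge\tfrac12n^{-2n}. \tag{6.5}$$
All probabilities below are unconditioned.

(2) *A packing yields a large matching.* Call an edge *crossing* if its ends lie in different groups. The number $X$ of crossing edges satisfies
$$X\ge n(n-m-1)/2\ge(1-2\varepsilon)n^2/2.$$
Put
$$D:=\binom n2-n\Delta+N,\qquad\text{so that}\qquad D\le(\sigma+2)\frac{nh}2\le nh\ln n .$$
A *plan* is a family $Z=(Z_1,\dots,Z_N)$ with $Z_j\subseteq V\setminus G_j$ and $\sum_j|Z_j|\le D$. There are at most $(Nn+1)^D\le\exp(3nh\ln^2n)$ plans.

For a plan $Z$, form a bipartite graph between the pairs $(u,j)$ with $u\in G_j$ and the crossing edges. Join $(u,j)$ to all edges $uw$ with $w\in Z_j$. Let $f_Z(\xi)$ be the size of a largest matching that uses only pairs with $\xi_{uj}=1$. This function satisfies the hypothesis of Lemma 6.1.

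Suppose that a regular outcome has a packing. Take its trees edge-minimal and root each at a terminal. Exactly $\sum_j(|T_j|-1)=n\Delta-N$ edges lead from a terminal to its parent in the tree of its net. So all but $D$ edges of $K_n$ are of this kind.

The edges from Steiner nodes to their parents are among the remaining $D$. Hence the sets $Z_j:=V(S_j)\setminus G_j$ form a plan. If a crossing edge leads from $u\in T_j$ to its parent in $S_j$, this parent lies in $Z_j$, and we match the edge to $(u,j)$. We conclude that
$$f_Z(\xi)\ge X-D\quad\text{for some plan }Z. \tag{6.6}$$

(3) *A fixed plan almost never has such a matching.* Fix $Z$. Let $d_e$ be the degree of the crossing edge $e$ in the bipartite graph, so that $\sum_ed_e\le D(m+1)$. When the bits have mean $p'$, the edge $e$ has no usable neighbour with probability $(1-p')^{d_e}$. By convexity and the inequality $1-p'\ge e^{-p'/(1-p')}$,
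$$X-\mathbb E_{p'}f_Z\ge\sum_e(1-p')^{d_e}\ge X\exp\Big(-\frac{p'(m+1)D}{(1-p')X}\Big).$$
By (6.3), (6.4) and the bounds on $D$ and $X$,
$$\frac{p'(m+1)D}{(1-p')X}\le\frac{(1+\varepsilon)(1+2\varepsilon)}{(1-3\varepsilon)(1-2\varepsilon)}(\sigma+2)\le(1+9\varepsilon)(\sigma+2)\le\ln k-4\ln\ln n .$$
Thus $X-\mathbb E_{p'}f_Z\ge X(\ln n)^4/k\ge\frac13nh\ln^4n$, and consequently
$$X-D\ge\mathbb E_{p'}f_Z+\tfrac14nh\ln^4n.$$
Since $\varepsilon\ge1/\ln n$, Lemma 6.1 gives
$$\Pr\nolimits_p(f_Z\ge X-D)\le\exp\big(-\tfrac14nh\ln^3n\big).$$

(4) *Conclusion.* Summing over all plans, the event (6.6) has probability at most
$$\exp\big(3nh\ln^2n-\tfrac14nh\ln^3n\big)<\tfrac12n^{-2n}.$$
By (6.5), some regular outcome violates (6.6). Its net list has no packing. $\square$

The lifted Steiner tree facets of [GMW96] involve one net, and their alternating cycle and grid inequalities involve two. Their critical cut inequalities require a critical cut. By Theorem 6.2 (ii), the relaxation formed by all these classes is nonempty for our lists.

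Theorems 4.4 and 6.2 together determine the threshold.

**Corollary 6.7** *Let $n\to\infty$, and let $k=k(n)$ satisfy $k/n\to0$ and $\ln k/\ln\ln n\to\infty$. Then*
$$\frac n2-\lambda(n,k)=(1+o(1))\,\frac{n\ln k}{2k}.$$
*The same formula holds for the largest load that guarantees a full-dimensional polyhedron for nets with at least $k$ terminals.*

**Proof.** Both $\ln k+8\ln\ln k$ and $\sigma$ equal $(1+o(1))\ln k$. Rounding changes a load by less than $1=o(n\ln k/k)$. Apply Theorems 4.4, 5.1 (i) and 6.2. $\square$

## Conclusions

For large nets in the complete graph with unit capacities, the dimension and trivial-facet results of [GMW96] remain true when each node lies in almost $n/2$ nets rather than one. So does their lifting theorem, for sublists with at most $\sqrt{kn}$ terminals. In the range of Corollary 6.7 this extension is best possible up to lower-order terms in the distance from $n/2$, because the polyhedron can be empty just beyond it. The obstruction is global: capacity inequalities and joint inequalities from at most $n/(5k)$ nets do not reveal it.

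Our existence theorem needs nets with at least $K$ terminals, and we have not tried to make $K$ small. Our matching examples need $k$ to grow with $n$. For fixed large $k$ that admits a projective plane, and $n\to\infty$ as in Example 3.3, the difference $n/2-\lambda(n,k)$ lies between about $n/(2k)$ and about $n\ln k/(2k)$. We do not know its order in that range.
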